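# On the speed-up of the greedy average block Kaczmarz method over exact block projections

Claude

*Autonomous unpublished manuscript*

**Abstract:** The greedy average block Kaczmarz (GABK) method replaces the exact projection of the greedy block Kaczmarz (GBK) method by one extrapolated average. From a given point this step never reduces the error more than the projection does. We show that it can nevertheless save almost all of the iterations. Both methods use the same threshold $\zeta$, and GABK uses uniform weights and no over-relaxation. For $\zeta<1/4$, unit rows, $\|A\|_F^2/\sigma_{\min}^2(A)\le K$ with $K$ large, and tolerances $1/K\le\varepsilon\le1/2$, the largest ratio of the worst-case iteration counts of GBK and GABK has exact order $K\log(1/\varepsilon)$. It is attained with five unknowns. For every $\zeta\in(0,1)$ we also construct well-conditioned systems in $n$ unknowns on which GABK has a convergence factor independent of $n$ from every start, while GBK has factor $1-O(1/n)$ from most starts. For bounded systems in Hilbert space GABK always converges, but GBK can fail to converge in norm. We find the sharp growth condition on the block condition numbers that prevents this.

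**Keywords:** block Kaczmarz; greedy selection; extrapolation; speed-up; lower bound

**Mathematics Subject Classification:** 65F10, 65J10

## 1. Introduction

Consider a consistent system of linear equations
$$Ax=b,\tag{1.1}$$
where $A\in\mathbb R^{m\times n}$ has rows $a_i^T$. The methods below are unaffected by rescaling an equation, so we assume $\|a_i\|=1$. Let $x^*$ be the least-norm solution, and put $K(A)=\|A\|_F^2/\sigma_{\min}^2(A)$, where $\sigma_{\min}$ is the least nonzero singular value.

The Kaczmarz method [1] projects onto one equation at a time. Elfving [2] and Needell and Tropp [3] studied projections onto blocks of equations, and Necoara [4] analyzed extrapolated averages of single projections. Niu and Zheng [5] introduced the GBK method
$$\mathcal J_k=\Big\{i:\ |b_i-a_i^Tx_k|^2\ge\zeta\max_j|b_j-a_j^Tx_k|^2\Big\},\qquad x_{k+1}=x_k+A_{\mathcal J_k}^\dagger(b_{\mathcal J_k}-A_{\mathcal J_k}x_k).\tag{1.2}$$
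Wen, Yin, Liao and Huang [6] combined these blocks with the step of [4] to obtain GABK. They proved linear convergence and, with $\zeta=0.2$, measured CPU speed-ups of about 2 to 5 against GBK. Chen and Huang [7] and Xiao, Yin and Zheng [8] proved linear rates for related methods without pseudoinverses.

GABK also needs fewer iterations than GBK in [6], but the two methods use different thresholds there. With equal thresholds, a GBK step is at least as good as the GABK step from the same point. One-step estimates such as those in [5–8] therefore cannot show that averaging saves iterations. The closest separation we know is due to Cheng et al. [9]. Their example favors an averaged quantile method over its projective version, but it depends on corrupted equations.

In this paper we ask how large the speed-up can be on consistent systems with equal thresholds. We prove three results.

- For $\zeta<1/4$, there are arbitrarily ill-conditioned systems of fixed size on which GABK gains a factor of order $K(A)$ in boundedly many steps from every start. On the same systems GBK is, up to a constant, as slow as its general bound permits. This gives the exact order of the largest speed-up for tolerances between $1/K$ and $1/2$.
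- For every $\zeta\in(0,1)$, the convergence rates can differ by a factor of order $n$ when the condition number is close to 1. This happens with probability close to 1 for the Gaussian solutions used in [6].
- For infinite systems, GBK can fail to converge with blocks of only two rows. A nondecreasing bound $O(\kappa_k)$ on the condition number of the $k$th block guarantees convergence if and only if $\sum 1/(k\kappa_k)=\infty$.

The convergence half of the last result adapts arguments of Jones [10] and Temlyakov [11]. An analogous series criterion is known for the weak greedy algorithm [11,12], whose divergence comes from steps much worse than a greedy step. GBK never takes such a step. Liu and Temlyakov [13] studied related block algorithms for incoherent dictionaries. The slow rotation through an orthonormal sequence in our counterexample is a device from the theory of divergent products of projections [14].

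Section 2 proves the first result, Section 3 the other two, and Section 4 concludes. All statements concern exact arithmetic.

## 2. The largest speed-up of GABK against GBK

Let $x_0\in\operatorname{range}(A^T)$, $e_k=x_k-x^*$ and $t=\sqrt\zeta\in(0,1)$. We call $|\langle a_i,e\rangle|$ the *residual* of row $i$. Throughout, GABK has the weights $1/|\mathcal J_k|$ and the relaxation parameter $\delta=1$ used in the experiments of [6]. Algorithm 1 states both methods in terms of the error.

**Algorithm 1: One step $e\mapsto e^+$ of GBK or GABK, for $e\ne0$.**

1. Compute $r=\max_i|\langle a_i,e\rangle|$ and select $\mathcal J=\{i:|\langle a_i,e\rangle|\ge tr\}$.
2. For GBK, let $e^+$ be the projection of $e$ onto $\{a_i:i\in\mathcal J\}^\perp$.
3. For GABK, let
$$e^+=e-\frac{\langle d,e\rangle}{\|d\|^2}\,d,\qquad d=\sum_{i\in\mathcal J}\langle a_i,e\rangle a_i.\tag{2.1}$$

We need two lemmas. The first is the usual estimate for greedy selection; see, for example, [15].

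**Lemma 2.1.** *Every GBK step satisfies $\|e^+\|^2\le(1-1/K(A))\|e\|^2$.*

*Proof.* A row with residual $r$ is selected, so $\|e\|^2-\|e^+\|^2\ge r^2\ge\|Ae\|^2/m\ge\|e\|^2/K(A)$. □

The second describes a slow cycle. Let $u_1,u_2,\dots$ be the coordinate vectors. For $g\neq0$ orthogonal to $u_1$ and $u_2$, put
$$h_1=u_1+g,\qquad h_2=u_2+g,\qquad v_1=u_2-\frac g{\|g\|^2},\qquad v_2=u_1-\frac g{\|g\|^2}.\tag{2.2}$$

**Lemma 2.2.** *Suppose that, for $i=1,2$, the span of the rows selected at $h_i$ contains $u_i,v_i$ and is orthogonal to $h_{3-i}$. If $e_0$ is a multiple of $h_1$ or $h_2$, then GBK satisfies $\|e_k\|\ge\exp(-k/\|g\|^2)\|e_0\|$ for all $k$.*

*Proof.* The vectors $u_i,v_i,h_{3-i}$ form an orthogonal basis of $\operatorname{span}(u_1,u_2,g)$. Hence GBK maps $h_i$ to its projection onto $h_{3-i}$, which is $(1+\|g\|^{-2})^{-1}h_{3-i}$. □

Nearly parallel rows such as $u_i$ and $u_i+\eta v_i$ create this cycle. The pseudoinverse uses their difference however small $\eta$ is, whereas the average hardly notices it.

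**Theorem 2.1.** *Let $0<\zeta<1/4$. There are constants $m,N,K_0,C$ and a nonempty open cone $\mathcal C\subset\mathbb R^5$, depending only on $\zeta$, with the following property. For every $K\ge K_0$ there is a matrix $A\in\mathbb R^{m\times5}$ of rank five, with unit rows and $K/3\le K(A)\le K$, such that:*

*(i) GABK satisfies $\|e_N\|\le\|e_0\|/K$ for every $e_0$.*

*(ii) GBK satisfies $\|e_k\|\ge\frac t{10}\exp(-Ck/K)\|e_0\|$ for all $k$ and all $e_0\in\mathcal C$. For some $e_0\neq0$ this holds without the factor $t/10$.*

*Proof.* Let $\nu$ be a large integer depending only on $\zeta$. Put
$$m=10\nu^6+\nu^4+2\nu^2+2,\qquad K_0=m^3,\qquad \xi=\sqrt{m/K}\le1/m\le\nu^{-4}.$$
Use (2.2) with $g=\frac t{2\xi}u_5$. The rows of $A$ are the normalizations of the vectors in Table 1, where $\eta>0$ is small and is chosen last.

**Table 1.** The rows of $A$.

| Type | Vectors | Copies of each |
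|---|---|---|
| 1 | $u_i+\eta v_i,\ \ u_i\pm\eta u_3,\ \ u_i\pm\eta u_4\quad(i=1,2)$ | $\nu^6$ |
| 2 | $u_3$ | $\nu^4$ |
| 3 | $u_4\pm u_3$ | $\nu^2$ |
| 4 | $u_3+u_4/\nu\pm\xi u_5$ | $1$ |

At $\eta=0$ we have $\sigma_{\min}^2(A)=2\xi^2/(1+\nu^{-2}+\xi^2)$. Hence $K/3\le K(A)\le K$ for small $\eta$. Write $e=(y_1,y_2,p,q,z)$.

For (ii), let $\mathcal C$ consist of the vectors with $y_1>0$ whose other four coordinates lie in $(ty_1/8,\,ty_1/4)$. For small $\eta$, exactly the rows near $u_1$ are selected on $\mathcal C$, and exactly the rows near $u_i$ are selected at $h_i$. The rows near $u_i$ span $h_{3-i}^\perp$. Thus the first step from $e_0\in\mathcal C$ gives a multiple of $h_2$ of norm at least $ty_1/8\ge t\|e_0\|/10$. Lemma 2.2 gives (ii) with $C=4m/\zeta$, and $e_0=h_1$ gives its last assertion.

For (i), it suffices to find $N_0=N_0(\zeta)$ such that, for small $\eta$,
$$\|e_{N_0}\|\le\xi^{1/3}\|e_0\|\quad\text{for every }e_0.\tag{2.3}$$
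Indeed, $\xi^3\le1/K$, so we can take $N=9N_0$.

*Step 1. Passing to $\eta=0$.* Suppose (2.3) fails along a sequence $\eta\to0$, with $\|e_0\|=1$. Pass to a subsequence on which the first $N_0$ blocks are fixed and the errors converge. The limit is a run of (2.1) for $\eta=0$ with those blocks, because $\langle d,e\rangle\ge r^2$ stays positive. It has the following properties.

- All errors satisfy $\xi^{1/3}\le\|e_k\|\le1$.
- Selected rows have residual at least $tr$, and the others at most $tr$. In particular, all rows with residual $r$ are selected. Copies of one entry of Table 1 are selected together.
- After a step whose block is exactly the set of all type 3 rows, $p=q=0$ for the rest of the run.

The last property holds for each $\eta>0$, and hence in the limit. Such a step sets $p=q=0$. The reflection $(p,q)\mapsto(-p,-q)$ permutes the rows up to sign, so GABK preserves its fixed subspace.

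We shall bound the length of the limit run by a constant depending only on $\zeta$. A larger $N_0$ then gives a contradiction. Below, the constants in $O(\cdot)$ and $\asymp$ depend only on $\zeta$, and $o(1)\to0$ as $\nu\to\infty$, uniformly in $\xi$ and in the run.

The *type* of a step is the least type of a selected row. Rows and steps of types 2–4 are called *core* rows and steps. Put
$$s=\xi z,\qquad \ell=p+q/\nu,\qquad W=\max(|p|,|q|,|s|).$$
The residuals of types 2, 3 and 4 are, respectively,
$$|p|,\qquad |q\pm p|/\sqrt2,\qquad |p\pm s|+o(W).\tag{2.4}$$
Thus $r\asymp W$ whenever a core row is selected.

In a step of type $j\le3$, divide $d$ by the number of copies for type $j$. Write the result as $d_0+d_1$, where $d_0$ comes from the rows of type $j$. The distinct rows of that type are orthonormal, so $\|d_0\|\asymp r$ and $\langle d_0,e\rangle\asymp r^2$. The vector $d_1$ is a combination of at most five core rows with coefficients $O(\nu^{-2}r)$. From (2.1) and $\langle d,e^+\rangle=0$ we obtain
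$$e^+=e-\frac{\langle d_0,e\rangle}{\|d_0\|^2}d_0+O(\nu^{-2}r),\qquad \langle d_0,e^+\rangle=O(\nu^{-2}rW^+).\tag{2.5}$$

*Step 2. A string of consecutive type 1 steps has length $O(1)$ and changes $(p,q,s)$ by $O(\nu^{-2}W)$.* Here $d_0=\mu_1y_1u_1+\mu_2y_2u_2$ with $\mu_i\in\{0,\dots,5\}$. Let $\{i,j\}=\{1,2\}$. If $0<\mu_i<\mu_j$, then only some of the rows equal to $u_i$ are selected, so $|y_i|=tr\le|y_j|$. The main term of (2.5) multiplies $y_j$ by $1-\alpha\mu_j$, where, for $\mu_j>0$,
$$\alpha=\frac{\mu_1y_1^2+\mu_2y_2^2}{\mu_1^2y_1^2+\mu_2^2y_2^2}\ge\frac15,\qquad \alpha\mu_j-1=\frac{\mu_i(\mu_j-\mu_i)y_i^2}{\mu_1^2y_1^2+\mu_2^2y_2^2}\le\frac14 .$$
For large $\nu$, a selected $|y_j|$ is therefore multiplied by at most $9/10$. An unselected $y_j$ does not change in a step of any type.

Call a type 1 step *mixed* if it also selects a core row. A mixed step changes $(p,q,s)$ by $O(\nu^{-2}W)$, and an unmixed step leaves it fixed. Let $W_0$ be the value of $W$ at the first mixed step of the string. Then $y_1,y_2=O(W_0)$. While $W\ge W_0/2$, every mixed step shrinks a coordinate $y_j$ whose modulus is at least a constant times $W_0$. This can happen only $O(1)$ times, during which $W$ changes by $O(\nu^{-2}W_0)$. So the string has $O(1)$ mixed steps.

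An unmixed step with $\mu_1=\mu_2$ or $\mu_1\mu_2=0$ sets a coordinate $y_j$ permanently to zero. There are at most two such steps. Any other unmixed step has $0<\mu_i<\mu_j$, and hence $|y_i|=tr$, $|y_j|=r$ and $\mu_j=5$. Orthogonality gives $|y_j^+|=(\mu_it/5)|y_i^+|$, so $y_j$ is not selected next. Two steps of this last kind cannot be consecutive. This proves the claim.

It remains to bound the number of core steps. From now on, "next" refers to the next core step. The changes caused by type 1 steps are absorbed in the error terms.

*Step 3. A type 4 step is followed by a type 2 step.* At a type 4 step, $r=(1+o(1))(|p|+|s|)$, and the first two expressions in (2.4) are at most $tr$. Since $t<1/2$,
$$\rho:=|\ell/s|\le\frac t{1-t}+o(1)<1,\qquad |q|\le(\sqrt2\,t+o(1))|s|.\tag{2.6}$$
Put $\beta=1+\nu^{-2}$. The step moves $(p,q)$ along $(1,1/\nu)$, so
$$q^+-q=(\ell^+-\ell)/(\beta\nu).\tag{2.7}$$
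If one row is selected, then $|\ell^+|=|s^+|=(1+o(1))|s|$. If both are selected, then $d$ is parallel to $\ell(u_3+u_4/\nu)+\xi su_5$, and (2.1) gives
$$|\ell^+|=\frac{(\beta-\xi^2)\rho}{\beta\rho^2+\xi^2}\,|s|,\qquad |s^+|=\rho|\ell^+|\le|s|.\tag{2.8}$$

In the two-row case, suppose that $\rho\le\xi^{3/2}$. Then (2.8) gives $\ell^+=O(\xi^{1/2})$ and $z^+=O(\xi)$. Also $y_1,y_2,p,q=O(r)=O(\xi)$. Hence $\|e^+\|=O(\xi^{1/2})<\xi^{1/3}$, which is impossible in our run. Therefore, whenever a type 4 step selects both rows,
$$\rho>\xi^{3/2}\quad\text{and}\quad|\ell^+|\ge\frac{(1-o(1))|s|}{\rho+\nu^{-2}}.\tag{2.9}$$

With one row or two, we have $|\ell^+|\ge|s^+|$ and $|\ell^+|\ge(1-o(1))|s|$. By (2.6) and (2.7), $|q^+|\le|\ell^+|$ and $p^+=(1+o(1))\ell^+$. Thus $r\le(2+o(1))|p|$ at the next step. Since $t<1/2$, the row $u_3$ is selected.

*Step 4. At most three consecutive core steps have type 3.* In a type 3 step, $d_0$ is either $pu_3+qu_4$ or a multiple of $u_4\pm u_3$. If $|p|\le|q|$, the second estimate in (2.5) therefore gives $|q^+|\le|p^+|+o(W^+)$. So one of the first two steps starts with $|q|\le|p|+o(W)$.

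At that step $|s|>|p|$, since otherwise $r\le(2+o(1))|p|$ and $u_3$ would be selected. Thus $|s|=(1-o(1))W$. From there, each type 3 step reduces its selected type 3 residuals to $o(|s|)$. It changes $s$ and an unselected type 3 residual by $o(|s|)$. After at most two such steps, neither row of type 3 can be selected.

Steps 3 and 4 show that one of the first five core steps has type 2.

*Step 5. The end of the run.* After a type 2 step, (2.5) gives
$$p=O(\nu^{-2}W).\tag{2.10}$$
At such a state the residuals of types 2, 3 and 4 are $0$, $|q|/\sqrt2$ and $|s|$, up to $o(W)$. Put $\tau=|q|/|s|$. There are four cases.

(a) *Both type 3 rows and no type 4 row are selected.* Then $p=q=0$ from now on. A further core step would select both type 4 rows with $\rho=0$, contrary to (2.9). So this is the last core step.

(b) *Both type 3 rows and some type 4 row are selected.* Then $|s|\asymp W$. By (2.5), the next state has $p,q=O(\nu^{-2}|s|)$. It satisfies (2.10) and falls under (c), with $\tau=o(1)$.

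(c) *No type 3 row is selected.* Then both type 4 rows are selected, $\tau\le\sqrt2\,t+o(1)$, and $\rho\le\tau/\nu+O(\nu^{-2})$. Put $P=|\ell^+|/\nu$. By (2.9) and (2.7),
$$|s|\le(\tau+o(1))P,\qquad |q|\le(\tau^2+o(1))P,\qquad |q^+-q|=(1+o(1))P.$$
The following step has type 2. It restores (2.10) and changes $q$ and $s$ by $O(\nu^{-2}|\ell^+|)=o(P)$. The resulting values $q',s'$ satisfy
$$|q'|\ge(1-\tau^2-o(1))P,\qquad |s'|\le(\tau+o(1))P.$$
Hence $|q'|-\sqrt2\,t|s'|\ge(1-4\zeta-o(1))P$. Since $\zeta<1/4$, the new state falls under (a) or (b). If $\tau=o(1)$, then $s'=o(|q'|)$ and it falls under (a).

(d) *Exactly one type 3 row is selected.* Then $\tau=\sqrt2\,t+o(1)$. At the next state, $|p|$ and $|q|$ both equal $(t/\sqrt2+o(1))|s|$. There $r=(1+t/\sqrt2+o(1))|s|$, while the residuals of types 2 and 3 are at most $(t+o(1))|s|$. So a type 4 step follows, with $\ell^+=O(|s|)$, and then a type 2 step. By (2.5), (2.7) and (2.8), these two steps change $q$ and $s$ by $o(|s|)$. We return to (2.10) with $\tau=t/\sqrt2+o(1)$, which is case (c).

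The longest possible sequence of cases is (d), (c), (b), (c), (a), and it takes nine core steps. The run therefore has at most 14 core steps. By Step 2 its length is $O(1)$. This proves (2.3) and the theorem. □

Let $\mathrm{IT}_M(A,\varepsilon)$ be the least $k$ for which method $M$ achieves $\|e_k\|\le\varepsilon\|e_0\|$ from every start. Define the largest speed-up by
$$S_\zeta(K,\varepsilon)=\sup_{K(A)\le K}\frac{\mathrm{IT}_{\rm GBK}(A,\varepsilon)}{\mathrm{IT}_{\rm GABK}(A,\varepsilon)},$$
where $A$ ranges over matrices of all sizes with unit rows.

**Corollary 2.1.** *Let $0<\zeta<1/4$. There is $c>0$, depending only on $\zeta$, such that for $K\ge K_0$ and $1/K\le\varepsilon\le1/2$,*
$$cK\log(1/\varepsilon)\le S_\zeta(K,\varepsilon)\le3K\log(1/\varepsilon).$$

*Proof.* Lemma 2.1 gives $\mathrm{IT}_{\rm GBK}\le\lceil2K\log(1/\varepsilon)\rceil$, and $\mathrm{IT}_{\rm GABK}\ge1$. For the matrix of Theorem 2.1, $\mathrm{IT}_{\rm GBK}\ge K\log(1/\varepsilon)/C$ and $\mathrm{IT}_{\rm GABK}\le N$. □

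On these matrices, the convergence factor guaranteed for GABK in [6, Theorem 2.1] is no better than $1-3m/K$. That bound thus overestimates even the worst-case iteration count by a factor of order at least $K$. Also, the GBK blocks in (ii) have rank four. The lower bound therefore applies to the implementation in [6] whenever it uses at least four inner CGLS iterations.

## 3. Further examples

The following two constructions work for every $\zeta\in(0,1)$. In both we put $\gamma=\min(t,1-t)/4$.

### 3.1. Example 1. Well-conditioned overdetermined systems

In the experiments of [6], $x_0=0$ and the solution is Gaussian. For a matrix of full column rank, $e_0$ is then a standard Gaussian vector.

**Theorem 3.1.** *Let $\zeta,\varepsilon\in(0,1)$. There are positive constants $\nu,L,n_0,c$, depending only on $\zeta$ and $\varepsilon$, such that for every $n\ge n_0$ some $(\nu n+L)\times n$ matrix of rank $n$, with unit rows and condition number at most $1+\varepsilon$, has the following properties.*

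*(i) GABK satisfies $\|e_k\|\le\sqrt n\,\big(\frac{1+t}2\big)^k\|e_0\|$ for every $e_0$ and all $k$.*

*(ii) If $e_0$ is standard Gaussian, then with probability at least $1-\varepsilon$ GBK satisfies*
$$\|e_k\|\ge cn^{-2}\exp\Big(-\frac{5k}{\zeta n}\Big)\|e_0\|\quad\text{for all }k.$$

*Proof.* Put $\theta=t/2$ and use (2.2) with $g=\theta(u_3+\dots+u_n)$. Let $F=\{4,\dots,f+3\}$, with $f$ fixed below, and put
$$\sigma=\frac{\varepsilon\theta}{4n},\qquad h_0=u_1+\theta u_2,\qquad \bar h=u_3+\sigma h_0.$$
Let $U$ be the orthogonal complement of $\bar h$ in $\operatorname{span}(u_1,\dots,u_{f+3})$.

The matrix consists of $\nu$ copies of $I_n$ and $L=2+f(f+2)$ extra rows. These are the normalizations of $u_i+\eta v_i$ for $i=1,2$, and of $u_j+\eta'w$ for $j\in F$ and $w$ in an orthonormal basis of $U$. Call a row *attached to $j$* if it is $u_j$ or one of these perturbations of $u_j$.

Take $\eta,\eta'>0$ so small that every row attached to $j$ is within $\gamma$ of $u_j$ in the $\ell_1$ norm. Write $e^{(j)}$ for the coordinates of $e$. Then $\|e\|_\infty\le r\le(1+\gamma)\|e\|_\infty$, and
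$$\begin{aligned}|e^{(j)}|=\|e\|_\infty&\ \Longrightarrow\ \text{all rows attached to $j$ are selected},\\ |e^{(j)}|\le\theta\|e\|_\infty&\ \Longrightarrow\ \text{no row attached to $j$ is selected}.\end{aligned}\tag{3.1}$$
Choose $\nu$ so that $\omega=2L/\nu\le\min(\varepsilon,(1-t)/24)$. Since $\nu I\preceq A^TA\preceq(\nu+L)I$, the condition number is at most $1+\varepsilon$.

(i) Normalize $\|e\|_\infty=1$. Write $d/\nu=d_0+d_1$, where $d_0$ is the restriction of $e$ to the coordinates whose identity rows are selected. Then
$$\|d_0\|_\infty=1,\qquad\|d_1\|_1\le\omega,\qquad\|e-d_0\|_\infty\le t(1+\gamma).$$
The step length $\alpha=\langle d_0+d_1,e\rangle/\|d_0+d_1\|^2$ satisfies $|\alpha-1|\le(3\omega+\omega^2)/(1-2\omega)\le4\omega$. Therefore
$$\|e^+\|_\infty\le t(1+\gamma)+4\omega+2\omega\le(1+t)/2,$$
which gives (i).

(ii) Let $e_0=(Y_1,\dots,Y_n)$ and $\mu=\langle e_0,\bar h\rangle/\|\bar h\|^2$. The variable $\mu$ is Gaussian with variance in $[1/2,1]$ and is independent of $Y_4,\dots,Y_n$. Each of the following events has probability at least $1-\varepsilon/4$.

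1. $\max_{j\le3}|Y_j|\le\theta\max_{j\in F}|Y_j|$, if $f=f(\zeta,\varepsilon)$ is large.
2. $\sigma|\mu|\le\theta\min_{j>f+3}|Y_j|$. The failure probability is at most $n\sigma/\theta$.
3. $|\mu|\ge c'$ and $\|e_0\|\le\sqrt n/c'$, if $c'=c'(\varepsilon)$ is small.
4. All ratios $|Y_i/Y_j|$ differ from $t$ by more than $\gamma'$, if $\gamma'=\gamma'(n,\zeta,\varepsilon)$ is small.

Decrease $\eta'$ so that the rows attached to $j\in F$ are within $\gamma'/2$ of $u_j$ in the $\ell_1$ norm. Assume that all four events occur.

Consider the steps up to and including the first one that selects a row attached to an index in $F$. By event 1 and (3.1), they select no row attached to 1, 2 or 3. The earlier steps thus merely set coordinates $j>f+3$ to zero. By event 4, the last one selects all rows attached to some $j\in F$, and these span $U$. The error becomes $\mu\bar h$ plus some of the original coordinates $Y_ju_j$ with $j>f+3$.

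By event 2, $\sigma\le\theta$ and (3.1), the following steps only set coordinates $j\ge3$ to zero, until the error is $\mu\sigma h_0$. The rows selected there span $\operatorname{span}(u_1,v_1)$. The next error is therefore a multiple of $h_2$, of norm
$$\frac{|\mu|\sigma\theta}{\|h_2\|}\ge\frac{c'\sigma\theta}{\sqrt n}\ge cn^{-2}\|e_0\|.$$
By (3.1), Lemma 2.2 applies from this point, with $\|g\|^2=\zeta(n-2)/4\ge\zeta n/5$ for $n\ge10$. The earlier errors are no smaller, so (ii) holds for all $k$. □

Here $K(A)\le n+1$, so Lemma 2.1 shows that the order $k/n$ of the exponent in (ii) is the slowest possible. The start $e_0=h_1$ also shows that the lower bound of Corollary 2.1 holds for every $\zeta\in(0,1)$ and large $K$, with a loss of a factor $\log K$.

Since $\|v_i\|_1=1+1/\theta$, the parameter $\eta$ can be chosen independently of $n$. The blocks on the slow cycle then have rank two and condition numbers bounded independently of $n$.

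### 3.2. Example 2. Systems with infinitely many equations

Let the $a_i$ be unit vectors in a real Hilbert space $H$, and assume that $Ax=(\langle a_i,x\rangle)_i$ defines a bounded operator $H\to\ell_2$. The largest residual is then attained and the blocks are finite, so Algorithm 1 is well defined. In this subsection the iterates are numbered from $x_1=0$. The condition number of a block is the ratio of its extreme nonzero singular values.

**Theorem 3.2.** *Let $\zeta\in(0,1)$ and $1\le\kappa_1\le\kappa_2\le\cdots$.*

*(i) GABK converges in norm to $x^*$ on every consistent system of this kind.*

*(ii) If $\sum1/(k\kappa_k)=\infty$, so does every run of GBK with $\operatorname{cond}(A_{\mathcal J_k})=O(\kappa_k)$.*

*(iii) If $\sum1/(k\kappa_k)<\infty$, there is a consistent system with $A$ bounded and injective on which every GBK block has two rows and $\operatorname{cond}(A_{\mathcal J_k})=O(\kappa_k)$, but no subsequence of the iterates converges in norm.*

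*Proof.* For (i) and (ii), we may assume that the run is infinite. Let $r_k$ be the largest residual and $D_k=\|e_k\|^2-\|e_{k+1}\|^2$. Write $e_k-e_{k+1}=A_{\mathcal J_k}^*y_k$.

For GABK, take $y_k$ to be the positive multiple of $A_{\mathcal J_k}e_k$ given by (2.1). Then $D_k=\langle y_k,A_{\mathcal J_k}e_k\rangle\ge tr_k\|y_k\|_1$. Since $\|y_k\|_1\ge\sqrt{D_k}$, also $D_k\ge\zeta r_k^2$.

For GBK, take $y_k$ of least norm. Then $D_k\ge r_k^2$. Moreover $\sqrt{D_k}\ge\sigma_{\min}(A_{\mathcal J_k})\|y_k\|$ and $\sigma_{\max}(A_{\mathcal J_k})\sqrt{D_k}\ge\|A_{\mathcal J_k}e_k\|\ge tr_k\sqrt{|\mathcal J_k|}$. Multiplying these gives $D_k\ge tr_k\|y_k\|_1/\operatorname{cond}(A_{\mathcal J_k})$.

In both cases, with $\kappa_k=1$ for GABK, the summability of $D_k$ gives
$$\sum r_k^2<\infty,\qquad\sum r_k\|y_k\|_1/\kappa_k<\infty.\tag{3.2}$$
Put $B_k=1+\sum_{j<k}\|y_j\|_1$, and suppose that $\liminf r_kB_k>0$. The first sum gives $\sum B_k^{-2}<\infty$, so $B_k\ge\sqrt k$ for large $k$ by monotonicity. The second gives $\sum\kappa_k^{-1}\log(B_{k+1}/B_k)<\infty$. Since $1/\kappa_k$ is nonincreasing, summation by parts yields $\sum\kappa_k^{-1}\log(1+1/k)<\infty$, a contradiction.

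Thus $\liminf r_kB_k=0$. For $j<k$ we have $|\langle e_j-e_k,e_k\rangle|\le r_kB_k$, and hence
$$\|e_j-e_k\|^2\le\|e_j\|^2-\|e_k\|^2+2r_kB_k.$$
Comparing two late errors with a still later $e_k$ for which $r_kB_k$ is small shows that the sequence is Cauchy. Its limit lies in the closed span of the rows. It is orthogonal to all of them because $r_k\to0$, so it is zero.

(iii) Put $\beta_l=\max_{1\le i\le l}2^{i-l}/\kappa_{2^{i-1}}$ for $l\geq1$. Then $\beta_l/2\le\beta_{l+1}\le\beta_l\le1$, and $\sum\beta_l<\infty$ by Cauchy condensation.

Let $H$ have the orthonormal basis $\{g_l\}_{l\ge1}\cup\{u_k\}_{k\ge1}$. Stage $l$ consists of the indices $k=2^l-1+j$ with $0\le j<2^l$. For such $k$, define
$$\varphi_k=\pi2^{-l-1},\qquad f_k=\cos(j\varphi_k)g_l+\sin(j\varphi_k)g_{l+1},\qquad \epsilon_k=(2^{-l}\beta_l)^{1/2},$$
$$h_k=f_k+\epsilon_ku_k,\qquad c_k=\frac{\cos\varphi_k}{1+\epsilon_{k+1}^2},\qquad v_k=f_k-c_kh_{k+1}.$$
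The angle between $f_k$ and $f_{k+1}$ is $\varphi_k$. Hence
$$h_k=\epsilon_ku_k+v_k+c_kh_{k+1}\tag{3.3}$$
is an orthogonal decomposition. The numbers $\epsilon_k$ decrease by a factor of at most two from one stage to the next. Therefore
$$\|v_k\|\ge\epsilon_{k+1}/\sqrt2\ge\epsilon_k/3,\qquad \|f_k-c_kf_{k+1}\|\le\varphi_k+\varphi_k^2/2+\epsilon_{k+1}^2\le4\cdot2^{-l}.$$

Put $\eta_k=\gamma\beta_l/24$ and $w_k=\eta_kv_k/\|v_k\|$. The rows of $A$ are
$$(u_k\pm w_k)/\sqrt{1+\eta_k^2},\qquad k\ge1.$$
The $k$th pair has condition number $1/\eta_k\le24\kappa_k/\gamma$. By the estimates above, $w_k$ is a multiple of $u_{k+1}$ of norm at most 1, plus a vector in $\operatorname{span}(g_l,g_{l+1})$ of norm at most $\gamma\epsilon_k/2$. Since $\sum\epsilon_k^2=\sum\beta_l<\infty$, the operator $A$ is bounded.

If $Ax=0$, then $x\perp u_k,v_k$ for all $k$, and (3.3) gives $\langle x,h_k\rangle=c_k\langle x,h_{k+1}\rangle$. As $0<c_k<1$ and $h_k\to0$ weakly, all these products vanish. Hence $x=0$, and $A$ is injective.

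We have $\langle w_i,h_k\rangle=0$ if $k=i+1$, or if the stages of $i$ and $k$ differ by at least two. Otherwise $|\langle w_i,h_k\rangle|\le\gamma\epsilon_i/2\le\gamma\epsilon_k$. At $h_k$, the larger residual of the $k$th pair is therefore at least $\epsilon_k/2$, and the smaller is at least $(1-\gamma)/(1+\gamma)>t$ times the larger. Every other residual is at most $\gamma\epsilon_k<t\epsilon_k/2$. Exactly the $k$th pair is selected.

Take $x^*=-h_1$ and $b=Ax^*$. By (3.3), GBK gives $e_k=c_1\cdots c_{k-1}h_k$. The product has a positive limit because $\sum(\varphi_k^2+\epsilon_k^2)<\infty$. Thus $e_k\to0$ weakly while $\inf_k\|e_k\|>0$, which proves (iii). □

## 4. Conclusions

Replacing the pseudoinverse by an extrapolated average can reduce the number of iterations as well as their cost. For $\zeta<1/4$, large $K$ and tolerances between $1/K$ and $1/2$, the worst-case saving can reach the order of the entire iteration bound for GBK. For every threshold in $(0,1)$, averaging can gain a factor of order $n$ on well-conditioned systems, and it converges on infinite systems where exact projection fails.

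The examples are extremal. The constants in Theorem 2.1 are large, and we make no claim that GABK is faster on typical matrices. For $\zeta\ge1/4$, a factor $\log K$ remains between our upper and lower bounds for the largest speed-up.
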